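\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title[An exact smooth fit criterion for the perpetual put]{An Exact Smooth Fit Criterion for the Perpetual American Put in Level Dependent Volatility Models with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the perpetual American put when the volatility is any continuous nonnegative function of the stock price and the jumps may have infinite activity or infinite variation. We prove that the price is convex and solves its variational inequality, classically if the volatility is positive. When the volatility has zeros, we give a necessary and sufficient condition for smooth fit. In the critical case it is an explicit integral test that couples the volatility with the L\'evy measure, and it is not equivalent to regularity of the exercise boundary.
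\end{abstract}

\maketitle

\section{Introduction}

Let $r>0$, and let the risk neutral dynamics of a stock be
\begin{equation}\label{eq:dyn}
dX_t=rX_t\,dt+\sigma(X_t)X_t\,dB_t+X_{t-}\int(z-1)\widetilde N(dt,dz),\qquad X_0=x,
\end{equation}
in which $B$ is a Wiener process and $\widetilde N$ is a compensated Poisson random measure with intensity $dt\,\nu(dz)$, $z\in(0,\infty)\setminus\{1\}$. Our only assumptions are
\begin{equation}\label{eq:ass}
\sigma:(0,\infty)\to[0,\infty)\ \text{is continuous},\qquad \int\big((z-1)^2\wedge|z-1|\big)\,\nu(dz)<\infty .
\end{equation}
The second one just says that the jump term in \eqref{eq:dyn} is defined. The jumps have \emph{finite variation} if $\int|z-1|\nu(dz)<\infty$, and in that case we write $\mu=r-\int(z-1)\nu(dz)$ for the drift. The generator is
\[
\cL f(x)=\tfrac12\sigma^2(x)x^2f''(x)+rxf'(x)+\int\big[f(xz)-f(x)-x(z-1)f'(x)\big]\nu(dz),\qquad \cL f(0)=0 .
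\]
Let $\cD$ be the set of $C^2$ functions on $[0,\infty)$ that are constant near $0$ and near $\infty$. For $f\in\cD$ the function $\cL f$ is bounded and continuous. By a \emph{solution} of \eqref{eq:dyn} we mean an adapted c\`adl\`ag process with values in $[0,\infty)$, on a filtered space satisfying the usual conditions, which starts at $x$, stays at $0$ from $\zeta=\inf\{t:X_t\wedge X_{t-}=0\}$ on, and makes $f(X_t)-\int_0^t\cL f(X_s)ds$ a martingale for each $f\in\cD$. The price of the perpetual put with strike $K>0$ is
\begin{equation}\label{eq:value}
V(x)=V_K(x):=\sup\E\{e^{-r\tau}h(X_\tau)\},\qquad h(x)=(K-x)^+ .
\end{equation}
The supremum is over all solutions and their stopping times, and discounted quantities are $0$ at time $\infty$. We will see that solutions exist and that the supremum is attained at a hitting time. So $V$ is the usual price whenever the solution is unique in law.

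Bayraktar \cite{B}, extending the work of Ekstr\"om \cite{E} on the CEV model, proved that if $\sigma>0$ and $\nu$ is finite, then, under conditions on the boundary points $0$ and $\infty$, the price is convex, $C^1$ everywhere and $C^2$ off the exercise level. We will prove these properties for every $\nu$ in \eqref{eq:ass}, with no boundary conditions. Our main concern is what happens when $\sigma$ is also allowed to vanish. With the convention $1/0=\infty$, say that $\sigma^{-2}$ is \emph{integrable to the right of $y$} if $\int_y^{y+\eps}\sigma^{-2}(x)dx<\infty$ for some $\eps>0$, and likewise to the left. We call $y>0$ a \emph{smooth level} if one of the following holds:
\begin{enumerate}
\item[(S1)] the jumps have infinite variation;
\item[(S2)] $\sigma^{-2}$ is integrable on both sides of $y$;
\item[(S3)] the jumps have finite variation, $\sigma^{-2}$ is not integrable to the right of $y$, and $\mu<0$;
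\item[(S4)] the jumps have finite variation, $\sigma^{-2}$ is not integrable to the right of $y$, $\mu=0$, and
\begin{equation}\label{eq:test}
\int_{(1/e,1)}\Phi_y(-\log z)\,\nu(dz)=\infty .
\end{equation}
\end{enumerate}
Here, for $0<s\le1$,
\begin{equation}\label{eq:Phi}
\Phi_y(s):=\inf_{0\le p\le s\le q\le1}\left\{\frac{p}{I(p)}+\int_p^q\frac{s\wedge t}{\sigma^2(ye^t)}\,dt+\frac{s}{I(q)}\right\},\qquad
I(s):=\int_{(1,\infty)}(s\wedge\log z)\,\nu(dz),
\end{equation}
and $p/I(p)$ is read as $0$ at $p=0$. Note that $\mu=0$ forces $I(s)>0$.

Theorem~\ref{thm:main} says that the puts of all strikes are differentiable at $y$ if and only if $y$ is a smooth level. Moreover, every $y$ is the exercise level of some strike, and the theorem determines for which of these strikes smooth fit holds. Two consequences are worth noting. Adding volatility to a model can destroy smooth fit (Corollary~\ref{cor:power}). Also, smooth fit can fail although the stock, started at the exercise level, falls below it immediately (Corollary~\ref{cor:regular}).

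The closest results after \cite{B} are the following. Bayraktar and Xing \cite{BX} obtained smooth fit on a finite horizon with jumps of infinite variation. They assume a uniformly elliptic differentiable diffusion coefficient and a L\'evy density with a power bound. De Angelis and Peskir \cite{DP} derive $C^1$ regularity from probabilistic regularity of the boundary when the process has a continuously differentiable flow, which \eqref{eq:ass} does not provide. For equations without diffusion, \cite{DPP} gives Lipschitz or H\"older continuity of the price. Convexity of option prices in jump models with more regular coefficients is studied in \cite{ET}.

For constant $\sigma$ one can instead use the formula of Mordecki \cite{M}. From it Alili and Kyprianou \cite{AK} deduced that smooth fit holds exactly when $0$ is regular for $(-\infty,0)$ for the L\'evy process $\log (X/x)$. In the critical case this is decided by the integral test of Bertoin \cite{Be}. If $\sigma\equiv0$, then $\Phi_y(s)=2s/I(s)$ and \eqref{eq:test} is Bertoin's test, so our theorem contains their criterion for risk neutral models. Their method needs independent increments. Alili and Kyprianou proposed regularity as a criterion for more general Markov processes. Counterexamples are known for diffusions with a nondifferentiable scale function, see \cite{P} and \cite{CM}. Corollary~\ref{cor:regular} gives one for the put itself, in a model \eqref{eq:dyn} with pathwise uniqueness. We know of no earlier exact criterion that allows both jumps and a nonconstant volatility with zeros.

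The next section is arranged as follows. We first approximate \eqref{eq:dyn} by models to which \cite{B} applies, and obtain a variational inequality for the measure $xV''(dx)$. (For L\'evy models, distributional variational inequalities were used by Lamberton and Mikou \cite{LM1,LM2}.) Corners of $V$ are atoms of this measure. We then study how the exercise level depends on the strike, and settle all cases except the critical one. For that case we integrate the equation against the second derivative of the solution of an auxiliary obstacle problem without jumps. This solution is comparable to $\Phi_y$, and the theorem follows.

\section{The Criterion (Theorem~\ref{thm:main}) and its Proof}

We work in the variable $u=\log x$, and write
\[
a(u)=\tfrac12\sigma^2(e^u),\qquad m(du)=\frac{du}{a(u)} .
\]
The density of $m$ may be infinite, and $0\cdot\infty=0$. For $s\ge0$ let
\[
k_+(s)=\int(ze^{-s}-1)^+\nu(dz),\qquad k_-(s)=\int(1-ze^{s})^+\nu(dz),
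\]
and put $k(s)=k_+(s)$ for $s>0$ and $k(s)=k_-(-s)$ for $s\le0$. The functions $k_\pm$ are finite, continuous and nonincreasing on $(0,\infty)$. They vanish at infinity, and $k_\pm(0+)=k_\pm(0)=\int(z-1)^\pm\nu(dz)$. By Fubini's theorem,
\begin{equation}\label{eq:kL1}
\int_\R k(s)\,ds=\int(z-1-\log z)\,\nu(dz).
\end{equation}
Applying this to the jumps with $|z-1|\le1/2$, and noting that the others contribute a bounded function, we see that $k$ is locally integrable.

Let $\cC$ be the set of bounded continuous convex functions $f:[0,\infty)\to[0,\infty)$. They are nonincreasing. For $f\in\cC$ define
\begin{equation}\label{eq:wGH}
w_f(u)=f(e^u)-e^uf'(e^u+),\qquad G_f=-dw_f,\qquad H_f(u)=rw_f(u)-\int k(v-u)\,G_f(dv).
\end{equation}
The function $w_f\ge0$ decreases from $w_f(-\infty)=f(0)$. The measure $G_f$ is the image of $xf''(dx)$ under the logarithm, and its mass is at most $f(0)$. Thus $f$ is differentiable at $e^u$ if and only if $G_f(\{u\})=0$.

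\begin{lemma}\label{lem:repr}
\emph{(a)} If $f\in\cC$ is $C^2$ near $x=e^u$, then $(\cL-r)f(x)=a(u)x^2f''(x)-H_f(u)$.

\emph{(b)} Let $f_n,f\in\cC$ and $f_n\to f$ pointwise. Then $G_{f_n}\to G_f$ vaguely and $H_{f_n}\to H_f$ as distributions. If the jumps have finite variation and $G_f(\{u\})=0$, then also $H_{f_n}(u-)\to H_f(u)$.
\end{lemma}

\begin{proof}
For (a), integrate with respect to $\nu$ Taylor's formula
\[
f(xz)-f(x)-x(z-1)f'(x)=\int_{v>u}(ze^{u-v}-1)^+G_f(dv)+\int_{v\le u}(1-ze^{u-v})^+G_f(dv).
\]
For (b), convexity gives $w_{f_n}(u\pm)\to w_f(u)$ wherever $w_f$ is continuous. So $G_{f_n}\to G_f$ vaguely, with bounded masses. Hence $\int\chi\,dG_{f_n}\to\int\chi\,dG_f$ for every bounded Borel $\chi$ that vanishes at infinity and is continuous $G_f$-a.e. Take $\chi(v)=\int\phi(u)k(v-u)du$ with $\phi\in C_c^\infty$. For the last claim take $\chi(v)=k((v-u)+)$.
\end{proof}

\begin{remark}\label{rem:B}
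We use the following special case of \cite[Theorem 2.1]{B}. Let $\nu$ be finite, and let $\sigma$ be smooth, positive, and constant near $0$ and near $\infty$. Then the put price is convex, and for some $l\in(0,K)$ it belongs to $C^1((0,\infty))\cap C^2((0,\infty)\setminus\{l\})$. It equals $h$ and satisfies $(\cL-r)V\le0$ on $(0,l)$, and it satisfies $(\cL-r)V=0$ on $(l,\infty)$. The time $\tau_l:=\inf\{t\ge0:X_t\le l\}$ is optimal.
\end{remark}

Choose smooth functions $a_n\ge1/n$, constant outside a compact set, with $a+1/n\le a_n\le a+2/n$ on $[-n,n]$. Let $\nu_n$ be the restriction of $\nu$ to $\{|z-1|>\delta_n\}$, in which $\delta_n\downarrow0$ is so small that $\int(z-1-\log z)\,d(\nu-\nu_n)\le n^{-2}$. Remark~\ref{rem:B} applies to the model $(a_n,\nu_n)$. Denote its generator, stock price, put price and exercise level by $\cL_n$, $X^n$, $V_n$ and $l_n$.

Let $g_n$ be the density of $G_{V_n}$, and let $H_n=H_{V_n}$ be formed with the full measure $\nu$. By Lemma~\ref{lem:repr}(a) for $\cL_n$, we have $a_ng_n\le rK$, and so $g_n\le nrK$. By \eqref{eq:kL1}, replacing $\nu$ with $\nu_n$ therefore increases $H_n$ by at most $rK/n$. Hence, off the point $\log l_n$,
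\begin{equation}\label{eq:approx}
a_ng_n\le rK\quad\text{and}\quad a_ng_n\le H_n+\frac{rK}{n}\quad\text{on }\R,\qquad a_ng_n\ge H_n\quad\text{on }(\log l_n,\infty).
\end{equation}

\begin{lemma}\label{lem:limit}
We have $V_n\to V$ locally uniformly, and $V\in\cC$. The set $\{x:V(x)=K-x\}$ is an interval $[0,l]$, with $l=l(K)\in[0,K]$. For each $x$ there is a solution such that $V(x)=\E\{e^{-r\tau_l}h(X_{\tau_l})\}$.
\end{lemma}

\begin{proof}
The $V_n$ are convex and $h\le V_n\le K$, so they are $1$-Lipschitz. Let $W\in\cC$ be the locally uniform limit of a subsequence, along which $n$ runs below. We show that $W=V$. The case $x=0$ is trivial, so let $x>0$. For every solution, stopping time $\tau$ and $f\in\cD$, optional sampling gives
\begin{equation}\label{eq:dynkin}
\E\{e^{-r\tau}f(X_\tau)\}=f(x)+\E\int_0^\tau e^{-rt}(\cL-r)f(X_t)\,dt .
\end{equation}

\emph{Upper bound.} Let $f(y)=\int V_n(ye^s)\phi(s)ds$. Here $\phi$ is a smooth probability density, supported so close to $0$ that $a(u)\le a_n(u+s)$ for $|u|\le n$ and $s\in\operatorname{supp}\phi$. Averaging \eqref{eq:approx} and using Lemma~\ref{lem:repr}(a), we get $(\cL-r)f\le rK/n$ on $[e^{-n},e^n]$. The function $f$ is a uniform limit of functions $f_i\in\cD$ that agree with it on $[e^{-n-1},e^{n+1}]$, and then $\cL f_i\to\cL f$ uniformly on $[e^{-n},e^n]$.

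Take any solution, stopping times $\tau'\le\tau$, and the exit time $\rho_j$ from $(e^{-j},e^j)$, $j\le n$. By \eqref{eq:dynkin},
\[
\E\{e^{-r(\tau\wedge\rho_j)}f(X_{\tau\wedge\rho_j})\}\le\E\{e^{-r(\tau'\wedge\rho_j)}f(X_{\tau'\wedge\rho_j})\}+K/n .
\]
Shrink the support of $\phi$, then let $n\to\infty$, and then $j\to\infty$. The paths of $X$ are locally bounded, so $\rho_j\uparrow\zeta$, and $X_{\rho_j}\to0$ on $\{\zeta<\infty\}$. Bounded convergence yields
\begin{equation}\label{eq:super}
\E Z_\tau\le\E Z_{\tau'},\qquad Z_t:=e^{-r(t\wedge\zeta)}W(X_{t\wedge\zeta}).
\end{equation}
Since $e^{-r\tau}h(X_\tau)\le Z_\tau$, the choice $\tau'=0$ gives $V\le W$.

\emph{Lower bound.} The processes $e^{-rt}X^n_t$ are nonnegative supermartingales, so $(X^n)$ satisfies the compact containment condition in $[0,\infty)$. Also $\cL_nf\to\cL f$ uniformly for each $f$ in the algebra $\cD$, which is dense in $C_b([0,\infty))$ for locally uniform convergence. Compact containment, together with boundedness of $(\cL_nf)$ for each $f$ in such an algebra, implies relative compactness in the Skorokhod space \cite[Theorems 3.9.1 and 3.9.4]{EK}. Let $\tau_n$ be the optimal time for $X^n$. Along a further subsequence $(X^n,\tau_n)$ converges in law to a pair $(X,\tau)$, with $\tau\in[0,\infty]$.

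Use the usual augmentation of the filtration generated by $(X_t,\tau\wedge t)$, for which $\tau$ is a stopping time. Test increments over $[s,t]$ against nonnegative bounded continuous functions of $(X^n_{s_1},\dots,X^n_{s_i},\tau_n\wedge s)$, with $s_1,\dots,s_i\le s$ and all times outside the countable set of fixed discontinuities of $X$. Passing to the limit and using right continuity, we find that $f(X_t)-\int_0^t\cL f(X_s)ds$ is a martingale for $f\in\cD$, and that $1\wedge(e^{-rt}X_t)$ is a supermartingale. The latter makes $X$ stay at $0$ from $\zeta$ on. So $X$ is a solution.

The integral in \eqref{eq:dynkin} is a bounded continuous function of $(X,\tau)$. Hence $\E\{e^{-r\tau_n}f(X^n_{\tau_n})\}\to\E\{e^{-r\tau}f(X_\tau)\}$ for $f\in\cD$. As $h$ is a uniform limit of such functions, $W(x)=\E\{e^{-r\tau}h(X_\tau)\}\le V(x)$. Thus $W=V$.

\emph{The hitting time.} The function $V(x)-(K-x)$ is convex, nonnegative, zero at $0$ and positive for $x>K$. This gives $l$. For the pair just constructed, \eqref{eq:super} shows that
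\[
V(x)=\E\{e^{-r\tau}h(X_\tau)\}\le\E Z_\tau\le\E Z_{\tau\wedge\tau_l}\le V(x).
\]
So on $\{\tau<\tau_l\}$ we have a.s.\ $h(X_\tau)=V(X_\tau)>K-X_\tau$, which forces $Z_\tau=0$. Therefore $V(x)=\E Z_{\tau\wedge\tau_l}\le\E\{e^{-r\tau_l}h(X_{\tau_l})\}\le V(x)$.
\end{proof}

From now on $w,G,H$ stand for $w_V,G_V,H_V$, and $\beta=\log l\in[-\infty,\infty)$. By the definition of $l$, if $\beta$ is finite, then it is the left endpoint of the support of $G$.

\begin{lemma}\label{lem:vi}
The price solves the variational inequality in the sense of measures:
\begin{equation}\label{eq:vi}
a\,G\le H\,du\ \text{ on }\R,\qquad G=0\ \text{ on }(-\infty,\beta),\qquad a\,G=H\,du\ \text{ on }(\beta,\infty).
\end{equation}
In particular $H\ge0$ a.e., and
\begin{equation}\label{eq:Hm}
\int_{(\beta,\infty)}H\,dm\le K .
\end{equation}
If $m$ is locally finite on an open set $U$, then $G\le rKm$ on $U$, and $G=H\,dm$ on $U\cap(\beta,\infty)$.
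\end{lemma}

\begin{proof}
If $l_n\ge x$ infinitely often, then $V(x)=K-x$. So $\limsup l_n\le l$, and \eqref{eq:vi} follows from \eqref{eq:approx} and Lemma~\ref{lem:repr}(b). On $(\beta,\infty)$ it says that $H=0$ a.e.\ on $\{a=0\}$ and that $H\,dm=G$ on $\{a>0\}$. This proves \eqref{eq:Hm}. Finally, $g_n\le rK/a$ on $[-n,n]$, which gives $G\le rKm$ on $U$. So $G$ is absolutely continuous on $U$, where $a>0$ a.e., and the last claim follows from \eqref{eq:vi}.
\end{proof}

\begin{cor}\label{cor:classical}
Under \emph{(S1)} or \emph{(S2)}, $V$ is differentiable at $y$. We have $(\cL-r)V\le0$ on $(0,l)$. On $\{x>l:\sigma(x)>0\}$, $V$ is $C^2$ and $(\cL-r)V=0$. If $\sigma>0$ everywhere, then $V>0$ everywhere.
\end{cor}

\begin{proof}
If $G(\{u_0\})=c>0$, then $H(u)\le rK-c\,k(u_0-u)$. Under (S1) one of $k_\pm(0+)$ is infinite, so $H<0$ on an interval. This is impossible. Under (S2) the bound $G\le rKm$ excludes an atom at $\log y$.

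Near a point at which $a>0$, and near a point below $\beta$, the measure $G$ has a bounded density. This part of $G$ contributes a continuous function to the integral in \eqref{eq:wGH}, because $k$ is locally integrable. The rest of $G$ does so too near that point, by dominated convergence. Thus $H$ is continuous there. On $(\beta,\infty)\cap\{a>0\}$ the density $H/a$ of $G$ is therefore continuous, and Lemma~\ref{lem:repr}(a) gives the pointwise statements.

If $\sigma>0$, then $w$ is locally absolutely continuous and $-w'\le H/a\le rw/a$. By Gronwall's inequality $w$ never reaches $0$, and so neither does $V$.
\end{proof}

\begin{remark}[Position of the exercise level]\label{rem:l}
If $l=K$, then $V=h$, and $H(u)=-Kk_-(u-\beta)$ for $u>\beta$. So $l<K$ whenever $\nu((0,1))>0$.

Suppose next that $l=0$. Let $g$ be the density of the absolutely continuous part of $G$, and let $Q(u)=\int_{|v-u|\le1}k(v-u)G(dv)$. Since $\int e^{-u}G(du)\le1$, both $g$ and $Q$ are integrable against $e^{-u}du$. Almost everywhere $ag+Q=H+Q$, and the right side tends to $rK$ as $u\to-\infty$. It follows that $e^{-u}/(1+a(u))$ is integrable near $-\infty$. Thus
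\[
\int_0^1\frac{dx}{x^2(1+\sigma^2(x))}=\infty\quad\text{implies}\quad l>0 .
\]
For jumps of finite variation $H$ itself tends to $rK$, and it suffices that $x^{-2}\sigma^{-2}(x)$ is not integrable near $0$. This holds under the boundary assumption of \cite{B}, since otherwise $0$ would be a regular boundary of the diffusion part.
\end{remark}

The next two lemmas compare different strikes.

\begin{lemma}\label{lem:strikes}
For every $y>0$, the set $\{K:l(K)=y\}$ is a nonempty compact interval $[K_-(y),K_+(y)]$.
\end{lemma}

\begin{proof}
By \eqref{eq:value}, $0\le V_{K'}-V_K\le K'-K$ for $K'>K$. Hence $l(\cdot)$ is nondecreasing and right continuous.

Suppose that $l(K-)<l(K)$. By Lemma~\ref{lem:repr}(b), the equality in \eqref{eq:vi} for the strike $K$ holds on $(\log l(K-),\infty)$. So $\int k_+(v-u)G(dv)=rK$ for $u$ in an interval below $\beta$. But $k_+$ is convex and vanishes at infinity, so it is strictly decreasing where it is positive. Once positive, the integral is therefore strictly increasing in $u$, a contradiction. Thus $l(\cdot)$ is continuous.

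Clearly $l(K)\le K\to0$ as $K\downarrow0$. As $K\to\infty$, we have $V_K/K\to1$ pointwise. If $l(\cdot)$ were bounded, then by Lemma~\ref{lem:repr}(b) the function $f\equiv1$ would satisfy $aG_f=H_f\,du$ on a half-line. This is false, because $G_f=0$ and $H_f=r$.
\end{proof}

\begin{lemma}\label{lem:hopf}
If $K_-(y)\le K<K_+(y)$, then $V_K'(y+)>-1$.
\end{lemma}

\begin{proof}
Let $K'=K_+(y)$ and $x>y$. Take a solution for which $\tau_y$ is optimal for the strike $K'$. Using $\tau_y$ for the strike $K$, we get
\[
V_K(x)\ge V_{K'}(x)-(K'-K)\E e^{-r\tau_y}\ge K-x+(K'-K)\big(1-\E e^{-r\tau_y}\big).
\]
Fix $f\in\cD$ with $f\le0$ on $[0,y]$, $f(y)=0$ and $f'(y)=1$, and let $C=1+\|(\cL-r)f\|_\infty/r$. By \eqref{eq:dynkin}, $f(x)\le C(1-\E e^{-r\tau_y})$. Letting $x\downarrow y$ gives $V_K'(y+)\ge-1+(K'-K)/C$.
\end{proof}

From here until the theorem \emph{the jumps have finite variation}. We study a fixed level $y$, and change the unit of price so that $y=1$, that is, $u=0$. Let $I_\pm(s)=k_\pm(0)-k_\pm(s^+)$ for $s\in\R$. These functions are bounded, continuous, nondecreasing, and zero for $s\le0$. Since $\mu=r-k_+(0)+k_-(0)$, we can rewrite \eqref{eq:wGH} as
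\[
H(u)=\text{const}-\mu\,G((-\infty,u])+\int\big[I_+(v-u)+I_-(u-v)\big]G(dv).
\]
So $H$ is right continuous with left limits, $H\ge0$ everywhere, and
\begin{equation}\label{eq:jump}
H(0)-H(0-)=-\mu\,G(\{0\}).
\end{equation}
For $u>0$ we also obtain
\begin{equation}\label{eq:balance}
H(u)+\mu\,G((0,u])+T(u)=H(0)+\int\big[I_-(u-v)-I_-(-v)\big]G(dv),
\end{equation}
in which the integrand is nonnegative and
\[
T(u):=\int_{(0,\infty)}\big[I_+(v)-I_+(v-u)\big]G(dv)\ge0 .
\]
We will need three times to rule out the combination
\begin{equation}\label{eq:three}
\beta=0,\qquad G(\{0\})=0,\qquad H(0)=0 .
\end{equation}
Under \eqref{eq:three}, the function $F(u):=G((0,u])$ is positive for $u>0$ and tends to $0$ as $u\downarrow0$, and \eqref{eq:balance} gives
\begin{equation}\label{eq:key}
H(u)+\mu F(u)+T(u)\le F(u)I_-(u),\qquad u>0 .
\end{equation}

\begin{lemma}\label{lem:drift}
Suppose that $\sigma^{-2}$ is not integrable to the right of $1$, and that $\beta\le0$. Then $H(0)=0$. If $\mu<0$, then $G(\{0\})=0$. If $\mu>0$ and $\beta=0$, then $G(\{0\})>0$.
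\end{lemma}

\begin{proof}
Right continuity and \eqref{eq:Hm} give $H(0)=0$. If $\mu<0$, then \eqref{eq:jump} reads $|\mu|G(\{0\})=-H(0-)\le0$. If $\mu>0$, $\beta=0$ and $G(\{0\})=0$, then \eqref{eq:key} gives $\mu\le I_-(u)$ for all $u>0$. This fails for small $u$.
\end{proof}

\begin{lemma}\label{lem:onesided}
Suppose that $\sigma^{-2}$ is integrable to the right of $1$ but not to the left. Then $G(\{0\})=0$ for $K=K_+(1)$, and $G(\{0\})>0$ for $K=K_-(1)$.
\end{lemma}

\begin{proof}
Let $\delta>0$ be so small that $m((0,\delta))<\infty$. For $K'>K=K_+(1)$ we have $l(K')>1$, so $G_{V_{K'}}((-\delta,\delta))\le rK'm((0,\delta))$ by Lemma~\ref{lem:vi}. Letting $K'\downarrow K$ and then $\delta\downarrow0$ proves the first claim.

Now let $K=K_-(1)$, and suppose that $G(\{0\})=0$. For $K'<K$ we have $l(K')<1$. Since $m((-\eps,0))=\infty$ for all $\eps>0$, \eqref{eq:Hm} gives $H_{V_{K'}}(0-)=0$. Letting $K'\uparrow K$ in Lemma~\ref{lem:repr}(b), we get $H(0)=0$, so \eqref{eq:three} holds. By \eqref{eq:key}, $H\le CF$ on $(0,\infty)$, with $C=|\mu|+k_-(0)$. Hence
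\[
0<F(\delta)=\int_{(0,\delta]}H\,dm\le CF(\delta)\,m((0,\delta))
\]
for all small $\delta$, which is impossible.
\end{proof}

It remains to treat the critical case, so in the next three lemmas \emph{we assume that $\mu=0$}. Let $\Pi$ be the image under $z\mapsto-\log z$ of the restriction of $\nu$ to $(1/e,1)$, and let $J(s)=\int(s\wedge t)\Pi(dt)$. For $s\ge0$,
\[
I_+(s)=\int_{z>1}z\big(1-e^{-(s\wedge\log z)}\big)\nu(dz),\qquad I_-(s)=\int_{z<1}z\big(e^{s\wedge|\log z|}-1\big)\nu(dz).
\]
In particular $I_+$ is concave on $[0,\infty)$ and positive on $(0,\infty)$. Splitting these integrals at $z=e$ and $z=1/e$, and using $I(s)\ge sI(1)$, we find a constant $C$ such that
\begin{equation}\label{eq:compare}
\tfrac12I(s)\le I_+(s)\le CI(s),\qquad e^{-1}J(s)\le I_-(s)\le J(s)+Cs,\qquad 0\le s\le1 .
\end{equation}
Put $\theta(0)=0$ and $\theta(s)=\inf_{0<t\le1}(s+t)/I_+(t)$ for $0<s\le1$. This function is concave and nondecreasing on $[0,1]$, and continuous except possibly at $0$. Since $I_+(t)$ and $t/I_+(t)$ are both nondecreasing,
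\begin{equation}\label{eq:theta}
s\le\theta(s)I_+(s)\le2s .
\end{equation}
We now solve an obstacle problem for the diffusion part alone, with $\theta$ as an upper obstacle. The construction by convex envelopes is the classical one for stopping linear diffusions, see e.g.\ \cite{DK}.

\begin{lemma}\label{lem:obstacle}
There are nonnegative concave nondecreasing functions $\Psi_n\uparrow\Psi\le\theta$ on $[0,1]$, and locally finite measures $\eta_n,\eta$ on $(0,1]$, such that:
\begin{enumerate}
\item[(a)] $\Psi_n(s)=\int(s\wedge u)\eta_n(du)$, and $\eta_n\le m+\theta(1)\delta_{\{1\}}$, in which $\delta_{\{1\}}$ is the unit mass at $1$;
\item[(b)] $\Psi(s)=\Psi(0+)+\int(s\wedge u)\eta(du)$ for $s>0$, and $\eta=m$ on the open set $O=\{s\in(0,1):\Psi(s)<\theta(s)\}$;
\item[(c)] $\Psi/\Phi_1$ lies between two positive constants on $(0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m_n(du)=du/(a(u)+1/n)$ and $P_n(s)=\int_0^1(s\wedge u)m_n(du)$, so that $-P_n''=m_n$. Let $\Psi_n$ be the largest function below $\theta$ for which $\Psi_n-P_n$ is convex. The zero function competes, so $\Psi_n\ge0$. The function $\Psi_n-P_n$ is the convex envelope of the lower semicontinuous function $\theta-P_n$. Hence $\Psi_n$ is continuous on $[0,1]$ and equals $\theta$ at both endpoints, and $\Psi_n-P_n$ is affine on each component of $O_n=\{\Psi_n<\theta\}$.

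Near every point of $(0,1)$ the graph of $\Psi_n$ lies below a line that touches it at that point. In $O_n$ this follows from the concavity of $P_n$, and outside $O_n$ from that of $\theta$. A continuous function with this property is concave. As $\Psi_n$ is largest at $1$, it is nondecreasing, and $\Psi_n'(1-)\le\theta(1)$. Now (a) holds with $\eta_n=-\Psi_n''+\Psi_n'(1-)\delta_{\{1\}}$.

Since $P_n-P_{n+1}$ is convex, $\Psi_n\le\Psi_{n+1}$. Let $\Psi$ be the limit, and let $\eta=-\Psi''+\Psi'(1-)\delta_{\{1\}}$. We have $O\subset O_n$, so $-\Psi_n''=m_n\uparrow m$ on $O$. This proves (b).

By \eqref{eq:compare} and \eqref{eq:theta}, $\Phi_1$ is comparable to
\[
\widetilde\Phi(s)=\inf_{0\le p\le s\le q\le1}\Big\{\theta(p)+\int_p^q(s\wedge t)\,m(dt)+\frac{s\,\theta(q)}{q}\Big\}.
\]
We show that $\Psi\le\widetilde\Phi\le8\Psi$. For $p<q$ and $s\in[p,q]$ we have
\begin{equation}\label{eq:green}
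\Psi_n(s)=\frac{q-s}{q-p}\Psi_n(p)+\frac{s-p}{q-p}\Psi_n(q)+\int_{(p,q)}\Gamma(t)\,\eta_n(dt),\qquad
\Gamma(t)=\frac{((s\wedge t)-p)(q-(s\vee t))}{q-p}.
\end{equation}
Here $\Gamma(t)\le s\wedge t$ and $(s-p)/(q-p)\le s/q$. Together with (a) and $\Psi_n\le\theta$, which also covers $p=q$, this gives $\Psi\le\widetilde\Phi$.

The choice $p=q=s$ shows that $\widetilde\Phi\le2\theta$, which is enough when $s\notin O$. Otherwise let $(p,q)$ be the component of $O$ that contains $s$. Then $\Psi=\theta$ at $p$ and $q$. Monotonicity, concavity and \eqref{eq:green} give, respectively,
\[
\Psi(s)\ge\theta(p),\qquad\Psi(s)\ge\frac{s\,\theta(q)}{q},\qquad\Psi(s)\ge\int_p^q\Gamma\,dm .
\]
If $s\le2p$ or $q\le2s$, the first two bounds give $\theta(s)\le2\Psi(s)$, and so $\widetilde\Phi(s)\le4\Psi(s)$. If $2p<s<q/2$, then $\Gamma(t)\ge(s\wedge t)/4$ on $(2p,q/2)$. The pair $(2p,q/2)$ then gives $\widetilde\Phi(s)\le(2+4+2)\Psi(s)$.
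\end{proof}

By (c), condition \eqref{eq:test} is equivalent to $\int\Psi\,d\Pi=\infty$.

\begin{lemma}\label{lem:A}
If $\beta\le0$, $H(0)=0$ and $G(\{0\})>0$, then $\int\Psi\,d\Pi<\infty$.
\end{lemma}

\begin{proof}
Let $c=G(\{0\})/e$. Keep only the atom on the right side of \eqref{eq:balance}. With \eqref{eq:compare} this gives
\[
cJ(u)\le H(u)+T(u),\qquad0<u\le1 .
\]
We integrate this inequality with respect to $\eta_n$. By Fubini's theorem $\int J\,d\eta_n=\int\Psi_n\,d\Pi$. By Lemma~\ref{lem:obstacle}(a) and \eqref{eq:Hm}, $\int H\,d\eta_n\le K+\theta(1)H(1)$. For $v>0$, $\bar v=v\wedge1$ and $0<u\le1$, concavity gives $I_+(v)-I_+(v-u)\le(u\wedge\bar v)I_+(\bar v)/\bar v$. So by \eqref{eq:theta},
\[
\int T\,d\eta_n\le\int_{(0,\infty)}\frac{\Psi_n(\bar v)I_+(\bar v)}{\bar v}\,G(dv)\le2K .
\]
Thus $c\int\Psi_n\,d\Pi\le3K+\theta(1)H(1)$, and monotone convergence finishes the proof.
\end{proof}

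\begin{lemma}\label{lem:B}
If \eqref{eq:three} holds, then $\int\Psi\,d\Pi=\infty$.
\end{lemma}

\begin{proof}
Suppose that the integral is finite. If $\Psi(0+)>0$, then $\Pi$ is finite, so $I_-(u)=O(u)$, and \eqref{eq:key} gives $T(u)=o(u)$. By Fatou's lemma $\int_{(0,\infty)}I_+'(v-)G(dv)=0$. This is false, since $I_+'>0$ near $0$ and $F>0$. So $\Psi(0+)=0$, and by \eqref{eq:compare},
\begin{equation}\label{eq:finite}
\int I_-\,d\eta\le\int\Psi\,d\Pi+C\Psi(1)<\infty .
\end{equation}
Fix $0<\delta\le1/4$ and write $\omega(\delta)=\int I_-(u\wedge\delta)\eta(du)$. By \eqref{eq:finite}, $\omega(\delta)\to0$ as $\delta\downarrow0$. We will bound the mass of $G$ on $O$ by means of the term $H$ in \eqref{eq:key}, and its mass off $O$ by means of the term $T$.

On $O$ the measure $m=\eta$ is locally finite, so $G=H\,d\eta$ there by Lemma~\ref{lem:vi}. Hence \eqref{eq:key} gives
\begin{equation}\label{eq:onO}
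G((0,\delta]\cap O)\le F(\delta)\,\omega(\delta).
\end{equation}

Let $0<v\le1/4$ and $D(v)=\theta'(v+)I_+(v)+\theta(v)I_+'(v+)$. By concavity, the derivative of $\theta I_+$ is at most $4D(v)$ a.e.\ on $[v,4v]$. By \eqref{eq:theta}, $\theta I_+$ increases by at least $2v$ over this interval. So $D(v)\ge1/6$. If in addition $v\notin O$, then $\Psi$ touches $\theta$ from below at $v$, and therefore $\eta([v,1])=\Psi'(v-)\ge\theta'(v-)\ge\theta'(v+)$. Consider
\[
M(v):=\int\big[I_+(v)-I_+(v-u)\big]\eta(du).
\]
The integrand equals $I_+(v)$ for $u\ge v$, so $M(v)\ge\theta'(v+)I_+(v)$. It is also at least $(u\wedge v)I_+'(v+)$, so $M(v)\ge\Psi(v)I_+'(v+)=\theta(v)I_+'(v+)$. Thus $M(v)\ge D(v)/2\ge1/12$.

For $v\le\delta$ the integrand of $M(v)$ is unchanged when $u$ is replaced by $u\wedge\delta$. Fubini's theorem and \eqref{eq:key} now give
\begin{equation}\label{eq:offO}
G((0,\delta]\setminus O)\le12\int_{(0,\delta]}M\,dG\le12\int T(u\wedge\delta)\,\eta(du)\le12F(\delta)\,\omega(\delta).
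\end{equation}
Adding \eqref{eq:onO} and \eqref{eq:offO} and dividing by $F(\delta)>0$, we obtain $1\le13\,\omega(\delta)$. This fails for small $\delta$.
\end{proof}

\begin{thm}\label{thm:main}
Assume \eqref{eq:ass}, and let $V_K$ be the put price \eqref{eq:value}.
\begin{enumerate}
\item[(i)] The price is convex, equals $K-x$ exactly on $[0,l(K)]$, and solves the variational inequality \eqref{eq:vi}. For some solution of \eqref{eq:dyn} the time $\tau_{l(K)}$ attains the supremum. The price is $C^2$ on $\{\sigma>0\}\setminus\{l(K)\}$. If $\sigma>0$ everywhere, then $V_K\in C^1((0,\infty))$ is a classical solution, $l(K)<K$, and $V_K>h$ on $(l(K),\infty)$.
\item[(ii)] Let $y>0$. Then $V_K$ is differentiable at $y$ for every $K$ if and only if one of \emph{(S1)--(S4)} holds. In particular, all the put prices are in $C^1((0,\infty))$ if and only if every level is smooth.
\item[(iii)] The strikes with exercise level $y>0$ form a nonempty interval $[K_-,K_+]$. For these strikes, the smooth fit condition $V_K'(y+)=-1$ behaves as follows.
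\begin{enumerate}
\item[(a)] If $y$ is smooth, then $K_-=K_+$ and smooth fit holds.
\item[(b)] If $y$ is not smooth and $\sigma^{-2}$ is not integrable to the right of $y$, then it fails for every $K\in[K_-,K_+]$.
\item[(c)] If $y$ is not smooth and $\sigma^{-2}$ is integrable to the right of $y$, then $K_-<K_+$, and it holds for $K=K_+$ only.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) follows from Lemmas~\ref{lem:limit} and~\ref{lem:vi} and Corollary~\ref{cor:classical}, because a differentiable convex function is $C^1$.

Let $y$ be smooth, and normalize $y=1$. We claim that every $V_K$ is differentiable at $y$. This is clear if $l(K)>y$, so let $\beta\le0$. Corollary~\ref{cor:classical} covers (S1) and (S2), and Lemma~\ref{lem:drift} covers (S3). Under (S4), Lemma~\ref{lem:drift} gives $H(0)=0$, and Lemma~\ref{lem:A} excludes an atom at $0$. This proves the claim. Together with Lemmas~\ref{lem:strikes} and~\ref{lem:hopf} it gives (a).

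In case (b) the jumps have finite variation, and either $\mu>0$, or $\mu=0$ and $\int\Psi\,d\Pi<\infty$. Let $l(K)=y$. If $\mu>0$, then $G(\{0\})>0$ by Lemma~\ref{lem:drift}. If $\mu=0$, the same lemma gives $H(0)=0$, and then $G(\{0\})>0$ by Lemma~\ref{lem:B}.

In case (c) the jumps have finite variation and $\sigma^{-2}$ is not integrable to the left of $y$. By Lemma~\ref{lem:onesided}, smooth fit holds for $K_+$ and fails for $K_-$, so $K_-<K_+$. By Lemma~\ref{lem:hopf} it fails on all of $[K_-,K_+)$.

In both (b) and (c) some $V_K$ has a corner at $y$, which completes the proof of (ii).
\end{proof}

If $y$ is not smooth and a given strike has $l(K)<y$, the theorem does not decide whether that particular price has a corner at $y$. We end by evaluating the test for power laws.

\begin{cor}\label{cor:power}
Let $\sigma(x)=1\wedge|\log(x/y)|^\gamma$ with $\gamma>0$, and let $\mu=0$. Suppose that near $0$ the image of $\nu$ under the logarithm has a density comparable to $t^{-1-\alpha_+}$ for $t>0$ and to $|t|^{-1-\alpha_-}$ for $t<0$, with $\alpha_\pm\in(0,1)$. If $l(K)=y$, then smooth fit holds if and only if
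\[
\gamma<\tfrac12\qquad\text{or}\qquad\alpha_-\ge\max\{\alpha_+,\,2-2\gamma\}.
\]
\end{cor}

\begin{proof}
For $\gamma<1/2$ we have (S2). Let $\gamma\ge1/2$, so that $\sigma^{-2}$ is not integrable to the right of $y$, and put $\kappa=\max\{\alpha_+,2-2\gamma\}$. The function $I(s)$ is comparable to $s^{1-\alpha_+}$. If $p\ge s/2$, the first term in \eqref{eq:Phi} is at least $cs^{\alpha_+}$. If $p<s/2$, the second is at least $cs^{2-2\gamma}$. For upper bounds take $p=q=s$ and, when $\gamma<1$, also $(p,q)=(0,1)$. We obtain $cs^\kappa\le\Phi_y(s)\le Cs^\kappa\log(e/s)$. So \eqref{eq:test} holds exactly when $\alpha_-\ge\kappa$.
\end{proof}

When $\alpha_\pm=\alpha$, smooth fit thus fails exactly for $1/2\le\gamma<1-\alpha/2$. With the same jumps it holds for $\sigma\equiv0$ and for every positive $\sigma$.

\begin{cor}\label{cor:regular}
There is a model \eqref{eq:dyn} with bounded H\"older continuous $\sigma$ and a pathwise unique solution, and a strike with $0<l<K$, such that $l$ is regular for $(0,l)$ and smooth fit fails.
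\end{cor}

\begin{proof}
Fix $\alpha\in(0,1)$ and $1/2\le\gamma<1-\alpha/2$. Let the logarithmic jumps have L\'evy measure $|t|^{-1-\alpha}1_{\{|t|<1\}}dt$. Take $r=\int_{-1}^1(\cosh t-1)|t|^{-1-\alpha}dt>0$, so that $\mu=0$. Let $\sigma$ be as in Corollary~\ref{cor:power}, and choose $K$ with $l(K)=y$ by Lemma~\ref{lem:strikes}. Then smooth fit fails, and $y<K$ by Remark~\ref{rem:l}.

Start $X$ at $y$. With $\varsigma(u)=1\wedge|u|^\gamma$, the process $Y=\log(X/y)$ solves
\[
dY_t=-\tfrac12\varsigma^2(Y_t)\,dt+\varsigma(Y_t)\,dB_t+dL_t,\qquad Y_0=0,
\]
in which $L$ is a symmetric pure jump L\'evy process. The function $\varsigma$ is $1/2$-H\"older, $\varsigma^2$ is Lipschitz, and $L$ cancels in the difference of two solutions. The argument of Yamada and Watanabe \cite{YW} therefore gives pathwise uniqueness, with or without the drift. Pathwise uniqueness implies that solutions are strong and unique in law; see \cite{Ku} for equations with jumps.

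By Girsanov's theorem, an equivalent change of measure on the time interval $[0,1]$ removes the drift and keeps the law of $L$. Under the new measure $Y$ and $-Y$ have the same law. Since $L$ jumps in every interval $(0,\eps)$, the process $Y$ immediately enters at least one of the two open half-lines. So it immediately enters $(-\infty,0)$ with probability at least $1/2$. By Blumenthal's law for the driving processes this probability is $1$, and by equivalence it is $1$ under the original measure as well.
\end{proof}

\end{document}
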